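# Collaboration without Independence in Clustered LQR: A Linear Speedup for Generic Multi-Input Systems and a Logarithmic Limit for Scalar Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for collaborative learning of controllers typically assume that different agents experience independent disturbances. We ask whether this is necessary in the clustered Linear Quadratic Regulator (LQR) problem of Kanakeri et al. (2025), where each agent observes only the total costs of $T$ rollouts. Under independence, they obtain a sub-optimality gap of $\tilde O(1/\sqrt{MT})$ for a cluster of $M$ agents. We show that for almost every system with at least two states and two inputs, a gap of $\tilde O(1/(MT))$ is attainable under **arbitrary, unknown dependence** across agents. This includes the case where all agents receive the same disturbances. We then construct scalar systems and dependent noise for which every algorithm has a worst-case gap of $\Omega(1/(T\log(2MT)))$. Since one agent alone attains $O(1/T)$ on these systems, collaboration is worth at most a logarithmic factor. The independence assumption can therefore be removed for generic multi-input systems, but not in general.

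## 1. Introduction

Learning a controller from observed costs takes many experiments, so it is natural to share the work among agents that operate copies of the same plant. Kanakeri et al. (2025) showed that this helps even when the agents must first discover which plants are the same. Their speedup comes from averaging, and relies on the process noise being independent across agents. Yet vehicles in a fleet fly through the same wind, and buildings in a city see the same weather. We therefore ask: *how much of the collaborative speedup survives when nothing is assumed about the dependence between agents?*

We keep the clustered model, the cost-only feedback, and the law of each agent's own noise. The joint law across agents is left arbitrary.

**Challenges.** If $M$ agents share their noise, their $MT$ rollouts contain only $T$ disturbance sequences. The averaged cost can then have a minimizer at distance of order $T^{-1/2}$ from the optimal gain, however large $M$ is. So averaging does not give an upper bound. This observation does not give a lower bound either. Agents with identical noise may try different gains, and thereby evaluate one realization of the cost at many points. Our **contributions** address both directions.

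• **Linear Speedup under Any Dependence.** Suppose the input matrix has rank at least two and the optimal closed loop has distinct eigenvalues. Theorem 1 gives a gap of $\tilde O(1/(MT))$ for every joint noise law. The clusters are unknown, and two exchanges with the server suffice.

• **A Structural Property of LQR.** For such systems, a change in the optimal gain cannot be imitated, even to first order, by a change in the disturbance autocovariances. This holds on any open set of finite-cost gains, although the autocovariances have infinitely many degrees of freedom.

• **A Lower Bound.** For a family of scalar systems, Theorem 2 shows that dependence reduces the speedup from $M$ to $O(\log(2MT))$. The bound covers all adaptive algorithms, all gains, and unlimited communication. Hence the guarantee of Kanakeri et al. cannot be extended to dependent noise for all systems (Corollary 3).

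**Related Work.** Three lines of work are closest to ours.

• **Policy Optimization for LQR.** Following Fazel et al. (2018), Malik et al. (2020) obtained a gap of $\tilde O(1/\sqrt T)$ from single cost evaluations, and $\tilde O(1/T)$ from pairs with a common random initial state. Moghaddam et al. (2025) reach $\tilde O(1/T)$ without pairs, by also observing a state and perturbing an input.

• **Collaborative Control.** Wang et al. (2023) learn one gain for several similar systems, and Lee and Matni (2026) remove client drift in that setting using exact gradients. Rostami et al. (2026) allow agents to have different noise covariances, but retain independence. We know of no earlier upper or lower bound for cost-only collaborative LQR with arbitrarily dependent agents.

• **Randomization against Arbitrary Noise.** Random probing is known to cancel arbitrary additive errors that are independent of the probe (Granichin, 2002; Akhavan et al., 2021). We use this idea, but it is insufficient here because the error of a rollout is itself a function of the gain. Identification under adversarial disturbances is possible when states or outputs are observed (Simchowitz et al., 2019; Hazan et al., 2020). Bandit control (Gradu et al., 2020) competes with the best controller for the realized disturbances, which is a different target from ours.

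Our proofs also borrow the nuisance-space viewpoint of semiparametric statistics (Bickel et al., 1993), eigenstructure assignment (Moore, 1976), and integration by parts as in Malliavin calculus (Nualart, 2006).

## 2. Problem Formulation

There are $N$ agents, divided into unknown clusters $\mathcal M_1,\dots,\mathcal M_H$. Agent $i$ belongs to cluster $\sigma(i)$. Cluster $j$ has a system $\theta_j=(A_j,B_j,Q_j,R_j)$ with $n$ states and $m$ inputs, where $(A_j,B_j)$ is controllable and $Q_j,R_j\succ0$. As in Malik et al. (2020), all four matrices are unknown. For a discount factor $\gamma\in(0,1)$, a rollout of the gain $K$ with noise $Z=(z_t)_{t\ge0}$ returns

$$C_\theta(K;Z)=\sum_{t\ge0}\gamma^t x_t^\top(Q+K^\top RK)x_t,\qquad x_{t+1}=(A-BK)x_t+z_t,\quad x_0=0 .$$

Its mean $C_\theta(K)$ has minimizer $K^*_\theta$ and minimum $C^*_\theta$. The unknown separation $\Delta=\min_{j\ne j'}|C^*_{\theta_j}-C^*_{\theta_{j'}}|$ is positive, with $\Delta=\infty$ if $H=1$.

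In each of $T$ rounds, every agent performs one rollout. The gains may depend on earlier rounds and on random bits that are independent of the noise.

**Assumption 1 (Marginals only).** For each agent, the noise vectors over all times and rounds are i.i.d. from a law $\mathcal D$ with mean zero, identity covariance, and $\|z\|^2\le B_z$. The joint law across agents is arbitrary.

> **Problem 1 (Clustered LQR with dependent noise).** Under Assumption 1 alone, determine how the achievable gap $C_{\theta_{\sigma(i)}}(\hat K_i)-C^*_{\theta_{\sigma(i)}}$ depends on the cluster size $|\mathcal M_{\sigma(i)}|$.

Our positive result uses the following condition. When $n,m\ge2$, it holds for Lebesgue-almost every system (Appendix A).

**Assumption 2 (Generic multi-input systems).** For each $j$, $\operatorname{rank}B_j\ge2$ and $A_j-B_jK^*_{\theta_j}$ has $n$ distinct eigenvalues.

Each agent has a stabilizing gain $K_i^{(0)}$, and the algorithm is given two coarse bounds $\varrho$ and $\kappa$. The cube $\mathcal U_i=K_i^{(0)}+[-\varrho,\varrho]^{m\times n}$ consists of gains that stabilize agent $i$'s system, and $\theta_{\sigma(i)}\in\Theta(\mathcal U_i)$, where

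$$\Theta(\mathcal U)=\Big\{\theta:\ Q,R\succ0,\ \ \|A\|,\|B\|,\|Q^{\pm1}\|,\|R^{\pm1}\|\le\kappa,\ \ \sup_{\mathcal U}C_\theta\le\kappa\Big\}.$$

Any sufficiently small $\varrho$ and sufficiently large $\kappa$ will do.

## 3. Description of the Algorithm

**Building intuition.** Let $F=\sqrt\gamma(A-BK)$, and let $P_K$ solve $P_K=Q+K^\top RK+F^\top P_KF$. With $w_t=\gamma^{(t+1)/2}z_t$, a rollout of a finite-cost gain equals

$$J_\theta(K,\Gamma):=\sum_{h\ge0}\operatorname{tr}(P_KF^h\Gamma_h),\qquad \Gamma_0=\sum_tw_tw_t^\top,\quad \Gamma_h=2\sum_tw_tw_{t+h}^\top\ \ (h\ge1).\tag{1}$$

Put $\|\Gamma\|^2=\sum_h\|\Gamma_h\|_F^2$. The mean of $\Gamma$ is $\Gamma^\circ=(gI,0,0,\dots)$, where $g=\gamma/(1-\gamma)$.

Since (1) is linear in $\Gamma$, the average of a cluster's realized cost functions is $J_\theta(\cdot,\bar\Gamma)$, where $\bar\Gamma$ is the average realized autocovariance. Under dependence, $\bar\Gamma-\Gamma^\circ$ need not shrink as agents are added. However, independent random gains let us measure the function $J_\theta(\cdot,\bar\Gamma)$ with error of order $1/\sqrt{MT}$. We therefore fit $\bar\Gamma$ together with the system, and then discard it.

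**The fitting step.** For a function $f$ on a cube $\mathcal U$, let $(\mathcal If)(K)=\mathbb E[f(K')\mathbf 1\{K'\le K\}]$. Here $K'$ is uniform on $\mathcal U$ and the inequality is entrywise. All $L^2(\mathcal U)$ norms use the uniform probability measure. For a failure probability $\delta$, set $\omega=\sqrt{2\log(4N/\delta)/T}$.

Given $k$ gain–cost pairs $(K_a,Y_a)$, the routine `Fit` forms $\hat I(K)=k^{-1}\sum_aY_a\mathbf 1\{K_a\le K\}$. It returns $\hat\theta$ from a pair $(\hat\theta,\hat\Gamma)$ that solves the following problem to additive accuracy $k^{-1/2}$:

$$\min\ \|\hat I-\mathcal IJ_\theta(\cdot,\Gamma)\|_{L^2(\mathcal U)}\quad\text{over}\quad\theta\in\Theta(\mathcal U),\ \ \|\Gamma-\Gamma^\circ\|\le\omega\log T.\tag{2}$$

> **Algorithm 1** (for even $T$).
> 1. For $T/2$ rounds, agent $i$ plays independent uniform gains in $\mathcal U_i$. It applies `Fit` to its own data and sends $C^*_{\hat\theta}$ to the server.
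> 2. The server links agents whose values differ by at most $\omega\log^2T$. It sends each connected component the cube of its lowest-numbered member.
> 3. For $T/2$ rounds, each agent plays independent uniform gains in the cube it received, and then uploads these data.
> 4. For each component, the server applies `Fit` to the pooled data and returns $K^*_{\hat\theta}$.

Clustering by estimated optimal costs is the idea of Kanakeri et al. (2025).

## 4. Main Results

We begin with the systems for which independence is unnecessary.

**Theorem 1 (Linear speedup under arbitrary dependence).** *Suppose Assumptions 1 and 2 hold. There is a constant $c$, depending only on $\theta_1,\dots,\theta_H,\gamma,B_z,\varrho,\kappa$, with the following property. If $\delta\in(0,1)$ and $T\ge c(1+\Delta^{-2})\log(4N/\delta)\log^4T$, then with probability at least $1-\delta$, Algorithm 1 recovers the clusters, plays only stabilizing gains, and returns gains satisfying*

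$$C_{\theta_{\sigma(i)}}(\hat K_i)-C^*_{\theta_{\sigma(i)}}\le\frac{c\log(4N/\delta)}{|\mathcal M_{\sigma(i)}|\,T}\qquad\text{for all } i\in[N].$$

**Discussion.** The constant depends on neither the number of agents nor their joint noise law. When all agents share their noise, the same $T$ disturbance sequences thus support ever greater accuracy as the cluster grows, subject only to the logarithmic requirement on $T$. The result is statistical: $c$ comes from a compactness argument, and we do not claim that (2) can be solved efficiently.

For the lower bound, fix $\gamma\le1/100$ and $a\ne0$, and consider the scalar systems

$$\theta_r=(a,1,1,r),\qquad r\in\mathcal R=[r_0/2,r_0],\qquad r_0=\tfrac12(|a|+1/\gamma)^{-2}.$$

Let $\mathcal D$ have unit variance and a symmetric density $\chi^2$, where $\chi$ is smooth and supported in $\{1/2\le|z|\le2\}$. There is one cluster of $M$ agents, and the algorithm knows this, along with $a,\gamma,\mathcal D$. It may play any real gains.

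**Theorem 2 (Logarithmic limit for scalar systems).** *There are $c_0,c_1>0$, depending only on $a,\gamma,\mathcal D$, such that the following holds. For all $M,T\ge1$, there are joint noise laws $(\mathbb P_r)_{r\in\mathcal R}$ satisfying Assumption 1, under which different agents' noises are uncorrelated. For every algorithm and all $r,r'\in\mathcal R$ with $|r-r'|\le c_0/\sqrt{T\log(2MT)}$,*

$$\max_{\tilde r\in\{r,r'\}}\ \mathbb P_{\tilde r}\Big(C_{\theta_{\tilde r}}(\hat K)-C^*_{\theta_{\tilde r}}\ge c_1(r-r')^2\Big)>\frac13 .$$

*In particular, the minimax gap is $\Omega\big(1/(T\log(2MT))\big)$.*

**Discussion.** The gain $K=a$ has bounded rollout cost with mean $g(1+ra^2)$. Estimating $r$ from the sample mean gives a gap of $O(1/T)$ for one agent, and $O(1/(MT))$ for independent agents. So Theorem 2 is tight up to one logarithm, and the loss is caused by dependence. The bound also persists if constants may depend on the system, as they do in Theorem 1.

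**Corollary 3 (Independence cannot be dropped in general).** *Let $M=T^2$. No algorithm has the following property: for each $r\in\mathcal R$ there is $c_r<\infty$ such that, for all $T\ge c_r$ and all joint laws satisfying Assumption 1, the gap is at most $c_r\log^{c_r}(2MT)/\sqrt{MT}$ with probability at least $2/3$.*

We outline the arguments here and give complete proofs in the appendices.

**Proof sketch for Theorem 1.** We show that the optimal gain is a Lipschitz function of $J_\theta(\cdot,\Gamma)$ for $\Gamma$ near $\Gamma^\circ$. Parametrize gains by their closed-loop eigenvalues $\lambda_j$ and eigenvectors. The disturbance enters through functions of one eigenvalue at a time, whereas the system enters through terms with poles at $\lambda_i\lambda_j=1$. If a change of system could be imitated by a change of disturbance, these poles would have to match. The double poles show that the dynamics did not change. With two inputs, the simple poles show that the optimal gain did not change.

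**Proof sketch for Theorem 2.** A scalar rollout is a power series in the closed-loop pole, up to a known factor. Only its first $\ell=O(\log(2MT))$ coefficients are statistically visible. We let the agents share these coefficients, apart from a tiny private variation in the first one. All $M$ responses in a round can then be simulated from one $\ell$-dimensional vector, which carries information $O(\ell)$ about $r$.

## 5. Conclusion

With cost-only feedback, generic multi-input systems retain a linear collaborative speedup under any dependence between agents, while some scalar systems retain at most a logarithmic one. Our lower bound uses a small discount factor and an unknown control weight. Open questions include (i) single-input systems with $n\ge2$, (ii) repeated optimal poles, and (iii) an efficient algorithm with explicit constants.

## Appendix A. Properties of the LQR Cost

**Notation.** In Appendices A and B we absorb $\sqrt\gamma$ into $A$ and $B$, so that $F=A-BK$. Let $\mathcal K$ be the set of gains for which $F$ has spectral radius below one. Transposes are never conjugated, and "generic" means outside a proper algebraic subset. The constant $c$ may change from line to line.

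**The realized cost.** We have $\gamma^{t/2}x_t=\sum_{j<t}F^{t-1-j}w_j$. On expanding the cost, the ordered pair $(w_j,w_{j+h})$ contributes $w_{j+h}^\top P_KF^hw_j$. This proves (1).

Every realization satisfies $\|\Gamma_h\|_F\le2gB_z\gamma^{h/2}$. For $\theta\in\Theta(\mathcal U)$ and $K\in\mathcal U$, we have $\operatorname{tr}P_K\le\kappa/g$ and $\sum_h\|F^h\|_F^2\le\kappa\operatorname{tr}P_K$. Hence

$$|J_\theta(K,\Gamma)|\le c\|\Gamma\|.\tag{3}$$

**The mean cost.** The function $C_\theta(K)$ is analytic on $\mathcal K$, infinite off $\mathcal K$, and lower semicontinuous in $(\theta,K)$. In particular, $\Theta(\mathcal U)$ and $\{K:C_\theta(K)\le\kappa\}$ are compact. The set $\mathcal K$ is connected, because it is the image under $(\Sigma,Y)\mapsto Y\Sigma^{-1}$ of the convex set defined by

$$\begin{pmatrix}\Sigma&A\Sigma-BY\\(A\Sigma-BY)^\top&\Sigma\end{pmatrix}\succ0.$$

Whenever $\mathcal K\neq\emptyset$, the stabilizing Riccati solution $P^*$ and the gain $K^*$ are analytic in $\theta$, by the implicit function theorem. Put $L=K^*-K$ and $\Psi=R+B^\top P^*B$. The standard completion of squares gives

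$$P_K=P^*+X,\qquad X=L^\top\Psi L+F^\top XF,\qquad C_\theta(K)=C^*_\theta+g\operatorname{tr}X.\tag{4}$$

**Assumption 2 is generic.** The pairs $(A,B)$ with $\mathcal K\ne\emptyset$ form an open set. It is connected, being the image of the triples with $F$ stable under $(F,B,K)\mapsto(F+BK,B)$. The discriminant of the characteristic polynomial of $A-BK^*$ is analytic in $\theta$. It is nonzero when $B=0$ and $A$ is stable with distinct eigenvalues, so it vanishes only on a null set. For $n,m\ge2$, controllability and the rank condition also hold almost everywhere.

**A weak norm.** Let $\|f\|_*=\|\mathcal If\|_{L^2(\mathcal U)}\le\sup_{\mathcal U}|f|$. If $\varphi$ is smooth and supported inside $\mathcal U$, integrating by parts once in each coordinate gives

$$\Big|\int\varphi f\Big|\le c_{\varphi,\varrho}\|f\|_*.\tag{5}$$

So convergence in $\|\cdot\|_*$ implies convergence in the sense of distributions.

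**Eigenvector coordinates.** Let $(A,B)$ be controllable, $F_*=A-BK^*$, and $G(\lambda)=(\lambda I-F_*)^{-1}B$. For $\lambda_j\in\mathbb C$ and $\xi_j\in\mathbb C^m$, set $v_j=G(\lambda_j)\xi_j$ and $V=[v_1,\dots,v_n]$.

**Lemma 4 (Spanning).** *The vectors $G(\lambda)\xi$ span $\mathbb C^n$. A fixed subspace of dimension at least $k$, together with any $n-k$ of the $v_j$, spans $\mathbb C^n$ for generic real or complex $(\lambda,\xi)$.*

*Proof.* If $y^\top G\equiv0$, then $y^\top F_*^hB=0$ for all $h$, so $y=0$. One can therefore complete the subspace greedily. Success is the nonvanishing of a minor, so it is generic. ∎

In particular, $V$ is generically invertible. Write $\eta_j^\top$ for the rows of $V^{-1}$. The gain defined by $L=[\xi_1,\dots,\xi_n]V^{-1}$ satisfies $Fv_j=F_*v_j+B\xi_j=\lambda_jv_j$.

Conversely, for generic $L$, the eigenvalues of $F$ are distinct and avoid those of $F_*$, and each eigenvector $v$ has $(Lv)_1\ne0$. Indeed, these are Zariski-open conditions, and the construction above meets them. After normalizing $(\xi_j)_1=1$, the variables $(\lambda,\xi)$ are therefore holomorphic coordinates near a generic gain. Our formulas are invariant under rescaling each $\xi_j$, so the normalization can be dropped in any rational identity. By (4),

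$$v_i^\top Xv_j=\frac{\psi_{ij}}{1-\lambda_i\lambda_j},\qquad\psi_{ij}:=\xi_i^\top\Psi\xi_j.\tag{6}$$

**Lemma 5 (Commuting closed loops).** *Let $\operatorname{rank}B\ge2$.*

*(a) If $B'\xi\wedge B\xi=0$ for all $\xi$, then $B'=\alpha B$ for a scalar $\alpha$.*

*(b) If $F'=A'-B'K$ commutes with $F=A-BK$ for all $K$, then $F'=\alpha F+\beta I$ for constants $\alpha,\beta$.*

*Proof.* (a) Write $B'\xi=\alpha(\xi)B\xi$ when $B\xi\ne0$. If $B\xi$ and $B\xi'$ are independent, considering $\xi+\xi'$ gives $\alpha(\xi)=\alpha(\xi')$. Since the rank is at least two, $\alpha$ is constant. Continuity covers $\ker B$.

(b) Take $K=t\xi y^\top$. The $t^2$ coefficient of the commutator gives $(y^\top B\xi)B'\xi=(y^\top B'\xi)B\xi$, so $B'=\alpha B$ by (a). Then $A'-\alpha A$ commutes with every $B\xi y^\top$. Every nonzero $y$ is therefore a left eigenvector of $A'-\alpha A$, which must be scalar. ∎

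## Appendix B. Proof of Theorem 1

The theorem rests on the following deterministic estimate, proved in Appendix B.1.

**Lemma 6 (Stability).** *Let $\theta$ be controllable and satisfy Assumption 2. There are $\epsilon_0,c>0$, depending only on $\theta,\gamma,\varrho,\kappa$, such that the following holds. Let $\mathcal U$ be any cube of half-width $\varrho$ with $\theta,\theta'\in\Theta(\mathcal U)$. Let $\Gamma,\Gamma'$ be within $\epsilon\le\epsilon_0$ of $\Gamma^\circ$, and put $d=\|J_{\theta'}(\cdot,\Gamma')-J_\theta(\cdot,\Gamma)\|_*$. Then*

$$\|K^*_{\theta'}-K^*_\theta\|\le cd,\qquad|C^*_{\theta'}-C^*_\theta|\le c(d+\epsilon).$$

The speedup comes from the absence of $\epsilon$ in the first bound.

We also use a consequence of McDiarmid's inequality. With probability at least $1-\delta'$, the average of $k$ independent Hilbert-space variables of norm at most $b$ lies within $b(1+\sqrt{2\log(1/\delta')})/\sqrt k$ of its mean. We apply it at most $4N$ times, with $\delta'=\delta/(4N)$.

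First, apply it to each agent's autocovariances in each half of the algorithm. All $2N$ averages are within $c\omega$ of $\Gamma^\circ$. By convexity, so are their averages over each cluster, whatever the dependence between agents. For $T$ as in the theorem, $c\omega\le\omega\log T\le\epsilon_0$. So the true pair $(\theta,\bar\Gamma)$ is feasible in (2).

Next, condition on all the noise. Consider the $N$ local data sets, and the $H$ pooled data sets that Step 3 would produce with the true clusters and the same random offsets. In each data set, the summands of $\hat I$ are conditionally independent and bounded by (3). Their average has conditional mean $\mathcal IJ_\theta(\cdot,\bar\Gamma)$. A data set from $M$ agents therefore satisfies $\|\hat I-\mathcal IJ_\theta(\cdot,\bar\Gamma)\|_{L^2}\le c\omega/\sqrt M$. By (2) and the triangle inequality,

$$\|J_{\hat\theta}(\cdot,\hat\Gamma)-J_\theta(\cdot,\bar\Gamma)\|_*\le c\omega/\sqrt M.\tag{7}$$

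With $M=1$, Lemma 6 shows that each value sent in Step 1 has error at most $c\omega\log T\le\frac12\omega\log^2T$. The condition on $T$ also gives $2\omega\log^2T<\Delta$. So Step 2 recovers the clusters, and Step 3 uses stabilizing gains.

Finally, (7) and Lemma 6 give $\|\hat K_i-K^*_{\theta_{\sigma(i)}}\|\le c\omega/\sqrt{|\mathcal M_{\sigma(i)}|}$. By (4), the gap is at most a constant times the square of this small distance. ∎

### B.1. Proof of Lemma 6

As functions of $K$, the matrices $F$ and $X$ are determined by $\vartheta=(A,B,K^*,\Psi)$. For a pair of square-summable matrix sequences $\nu=(\Gamma,\Lambda)$, define

$$\mathcal J(\vartheta;\nu)=\sum_{h\ge0}\operatorname{tr}\big(XF^h\Gamma_h+F^h\Lambda_h\big).$$

By (4), $J_\theta(\cdot,\Gamma)=\mathcal J(\vartheta;(\Gamma,\Gamma P^*))$. We need two identifiability results for the system $\theta$ of Lemma 6.

**Lemma 7 (Global identifiability).** *If $C_{\theta'}=C_\theta<\infty$ on a cube, then $(A',B')=\pm(A,B)$, $K^*_{\theta'}=K^*_\theta$, and $\Psi'=\Psi$.*

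**Lemma 8 (First-order identifiability).** *Let $\dot X$ be the derivative of $X$ in a direction $\dot\vartheta=(\dot A,\dot B,\dot K,\dot\Psi)$, with $\dot\Psi$ symmetric. Suppose that on a nonempty open subset of $\mathcal K$, $\operatorname{tr}\dot X$ is a distributional limit of functions $\mathcal J(\vartheta;\nu)$. Then $\dot A=0$, $\dot B=0$, $\dot K=0$, and $\dot\Psi$ is a multiple of $\Psi$.*

Negating $(A',B')$ and replacing $\Gamma'_h$ by $(-1)^h\Gamma'_h$ changes nothing in Lemma 6. We choose the sign that puts $(A',B')$ closer to $(A,B)$. Set $s'=\operatorname{tr}\Psi'/\operatorname{tr}\Psi$ and $\vartheta'=(A',B',K^*_{\theta'},\Psi'/s')$. We claim that for suitable $\epsilon_0$ and $c$,

$$\|\vartheta'-\vartheta\|\le cd.\tag{8}$$

Suppose not. Then there are cubes $\mathcal U_k$, systems $\theta_k$, and sequences $\Gamma^{(k)},\Gamma'^{(k)}\to\Gamma^\circ$ with $t_k:=\|\vartheta_k-\vartheta\|>kd_k$. The cubes lie in the compact set $\{C_\theta\le\kappa\}$. Passing to a subsequence, they all contain a fixed smaller cube $\mathcal U'$, and $\theta_k\to\theta_\infty\in\Theta(\mathcal U')$. We may also assume $(\vartheta_k-\vartheta)/t_k\to\dot\vartheta$, where $\|\dot\vartheta\|=1$ and $\operatorname{tr}\dot\Psi=0$.

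Since $t_k$ is bounded, $d_k\to0$. By (3) and (5), $C_{\theta_\infty}=C_\theta$ on $\mathcal U'$. Lemma 7 now gives $t_k\to0$ and $s_k\to1$.

Put $\nu_k=(s_k\Gamma'^{(k)},\Gamma'^{(k)}P_k^*)$, so that $J_{\theta_k}(\cdot,\Gamma'^{(k)})=\mathcal J(\vartheta_k;\nu_k)$. The limit of $\nu_k$ is $\nu_\infty=(\Gamma^\circ,\Gamma^\circ P^*_\infty)$, and $\mathcal J(\cdot\,;\nu_\infty)$ equals $g\operatorname{tr}X$ plus a constant. The sequence $(XF^h,F^h)_h$ is a smooth $\ell^2$-valued function of the parameters near $\vartheta$, uniformly on $\mathcal U'$. Consequently,

$$\frac{\mathcal J(\vartheta_k;\nu_k)-\mathcal J(\vartheta;\nu_k)}{t_k}\longrightarrow g\operatorname{tr}\dot X\quad\text{uniformly on }\mathcal U'.$$

Because $d_k/t_k\to0$, (5) shows that $[J_\theta(\cdot,\Gamma^{(k)})-\mathcal J(\vartheta;\nu_k)]/t_k$ has the same distributional limit. These functions have the form $\mathcal J(\vartheta;\nu)$. Lemma 8 and $\operatorname{tr}\dot\Psi=0$ force $\dot\vartheta=0$, a contradiction. This proves (8), and hence the first bound.

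For the second bound, let $d_0=\|C_{\theta'}-C_\theta\|_*$. By (3), $d_0\le d+c\epsilon$. Optimal costs are at most $\kappa$, so we may assume that $d_0$ is small. Applying (8) with $\Gamma=\Gamma'=\Gamma^\circ$, and then (4), gives

$$\big\|(C^*_{\theta'}-C^*_\theta)+(s'-1)g\operatorname{tr}X\big\|_*\le cd_0.$$

The functions $1$ and $\operatorname{tr}X$ are linearly independent on every cube in $\mathcal K$, and the admissible cubes form a compact family. Hence $|C^*_{\theta'}-C^*_\theta|\le cd_0$. ∎

### B.2. Proof of Lemma 7

Let $\mathcal O$ be the component of $\mathcal K\cap\mathcal K'$ containing the cube. The two costs agree on $\mathcal O$ by analyticity. A boundary point of $\mathcal O$ in $\mathcal K$ would have finite $C_{\theta'}$ by lower semicontinuity. It would then lie in $\mathcal K\cap\mathcal K'$, which is impossible. By connectedness and symmetry, $\mathcal K=\mathcal O=\mathcal K'$.

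Fix $K\in\mathcal K$. Along the line $K+t\xi y^\top$, the characteristic polynomial is

$$\det(\lambda I-F)\,\big(1+t\,y^\top(\lambda I-F)^{-1}B\xi\big).$$

Stable monic polynomials have bounded coefficients. So the whole line lies in $\mathcal K$ exactly when $y\perp F^hB\xi$ for all $h$. Since $\mathcal K=\mathcal K'$, it follows that

$$\operatorname{span}_h\{F^hB\xi\}=\operatorname{span}_h\{F'^hB'\xi\}\quad\text{for all }K\in\mathcal K,\ \xi\in\mathbb R^m.\tag{9}$$

Choose $K$ from generic real eigenvector coordinates with $|\lambda_j|<1$. Lemma 4, applied to the range of $B$, shows that the vectors $B^\top\eta_j$ are pairwise independent. For each $j$, we can thus choose $\xi$ such that $\eta_i^\top B\xi=0$ exactly when $i=j$. The subspace in (9) is then $\eta_j^\perp$, so this hyperplane is invariant under $F'$. Hence every $\eta_j$ is a left eigenvector of $F'$, and $F'$ commutes with $F$.

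This holds on an open set of gains, and so for all gains. Lemma 5 gives $F'=\alpha F+\beta I$. Placing all poles of $F$ at a real number $x$ shows that $|x|<1$ if and only if $|\alpha x+\beta|<1$. Thus $\alpha=\pm1$ and $\beta=0$.

The two costs have the same unique minimizer $K^*$. Their quadratic terms there are $g\operatorname{tr}(L^\top\Psi L\Sigma)$ and $g\operatorname{tr}(L^\top\Psi'L\Sigma)$, with the same $\Sigma=\sum_tF_*^t(F_*^t)^\top\succ0$. Hence $\Psi'=\Psi$. ∎

### B.3. Proof of Lemma 8

The approximating sequences $\nu$ may be unbounded, so we cannot pass to a limit in $\nu$. We instead eliminate the unknown functions by differentiation, as in Abel's method for functional equations.

**Lemma 9 (Rational representation).** *Let $x=(x_1,\dots,x_D)$ with $D\ge n$, let $f\in\mathbb C(x)$, and let $a_1,\dots,a_n\in\mathbb C(x)^k$. Consider the functions $a_j^\top\phi(x_j)$, where $j\le n$ and $\phi$ is a polynomial vector. Suppose every linear differential operator with rational coefficients that annihilates all these functions also annihilates $f$. Then $f=\sum_ja_j^\top\phi_j(x_j)$ for some rational vectors $\phi_j$.*

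*Proof.* After clearing denominators, $f$ and the $a_j$ are polynomials. For each multi-index $\alpha$, expand

$$\partial^\alpha f=\partial^\alpha\sum_ja_j^\top\phi_j(x_j)$$

by the Leibniz rule. Regard this as a linear equation over $\mathbb C(x)$ in finitely many of the independent unknowns $\phi_j^{(s)}$, $s\ge0$. If a finite combination of the right sides is the zero linear form, the hypothesis says that the same combination of the left sides vanishes. So the system has a solution over $\mathbb C(x)$.

Evaluate this solution at a point $x^0$ that avoids the poles of its countably many entries. Use the resulting values as the derivatives of formal power series $\phi_j$ in $x_j-x_j^0$. Then $f=\sum_ja_j^\top\phi_j$ holds as an identity of formal series at $x^0$.

Now compare coefficients in all variables except $x_1$. This gives linear equations for $\phi_1$ whose coefficients and right sides are polynomials in $x_1$. They are solvable in the field of formal Laurent series, and hence in its subfield $\mathbb C(x_1)$. Replace $\phi_1$ by a rational solution, move its term to the left, and clear its denominator. Repeat for $\phi_2,\dots,\phi_n$. ∎

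**Step 1: two formulas for $f=\operatorname{tr}\dot X$.** Use the normalized coordinates $(\lambda,\xi)$, and let $a_j$ list the entries of $Xv_j\eta_j^\top$ and $v_j\eta_j^\top$. Since $F^h=\sum_j\lambda_j^hv_j\eta_j^\top$, every finite truncation of $\mathcal J(\vartheta;\nu)$ is a sum of terms $a_j^\top\phi(\lambda_j)$.

Take an operator that annihilates all such terms, and clear its denominators. Near a generic real gain in the given open set, it is a differential operator in $K$ with holomorphic coefficients. It annihilates distributional limits of these sums, and hence annihilates $f$ on a real neighborhood. By the identity theorem, it annihilates the rational function $f$.

Lemma 9 and (6) therefore give rational matrix functions $\Phi_j,\Upsilon_j$ with

$$f=\sum_{i,j}\frac{\psi_{ij}}{1-\lambda_i\lambda_j}\,\eta_j^\top\Phi_j(\lambda_j)\eta_i+\sum_j\eta_j^\top\Upsilon_j(\lambda_j)v_j.\tag{10}$$

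For the second formula, put

$$\dot F=\dot A-\dot BK,\qquad e_{li}=\eta_l^\top\dot Fv_i,\qquad\dot W=\dot K^\top\Psi L+L^\top\Psi\dot K+L^\top\dot\Psi L.$$

Differentiating the Lyapunov equation in (4) and using (6) gives

$$f=\sum_{i,j}\frac{\eta_i^\top\eta_j}{1-\lambda_i\lambda_j}\Big[v_i^\top\dot Wv_j+2\lambda_j\sum_l\frac{\psi_{lj}\,e_{li}}{1-\lambda_l\lambda_j}\Big].\tag{11}$$

Note that $\dot Fv_j=E(\lambda_j)\xi_j$, where $E(\lambda)=(\dot A-\dot BK^*)G(\lambda)+\dot B$.

**Step 2: double poles force $\dot F=0$.** Consider the irreducible hypersurface $\lambda_1\lambda_2=1$. Neither $\det V$ nor $\eta_1^\top\eta_2$ vanishes identically on it. To see this, take $\lambda_1=\lambda_2=1$, choose independent real $v_1,v_2$ in the range of $G(1)$, and complete them by Lemma 4. Replacing $v_1$ by $v_1+tv_2$ changes $\eta_1^\top\eta_2$ by $-t\|\eta_1\|^2$.

Along this hypersurface, (10) has at most a simple pole. The double-pole coefficient of (11) is $2(\eta_1^\top\eta_2)\psi_{12}(\lambda_2e_{11}+\lambda_1e_{22})$. Thus

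$$\lambda_2e_{11}+\lambda_1e_{22}=0\quad\text{when }(\lambda_1,\lambda_2)=(\lambda,1/\lambda).\tag{12}$$

We next show that $\dot F=\alpha F+\beta I$ for constants $\alpha,\beta$.

*Case $n\ge3$.* By Cramer's rule, (12) says that

$$\big(\lambda_2\,\dot Fv_1\wedge v_2+\lambda_1\,v_1\wedge\dot Fv_2\big)\wedge v_3\wedge\dots\wedge v_n=0.$$

The bracket depends only on $\lambda,\xi_1,\xi_2$, while $v_3,\dots,v_n$ range independently over spanning sets. So the bracket vanishes. Wedging it with $v_1$ gives $v_1\wedge\dot Fv_1\wedge v_2=0$ for every $\xi_2$.

Fix a generic $\lambda$, and suppose that $v_1\wedge\dot Fv_1\ne0$ for some, hence generic, $\xi_1$. The range of $G(1/\lambda)$ has dimension at least two and lies in $\operatorname{span}\{v_1,\dot Fv_1\}$. It therefore equals this plane and contains $v_1$. So $G(\lambda)$ and $G(1/\lambda)$ have the same two-dimensional range.

For $v$ in this range, both $(\lambda I-F_*)v$ and $(\lambda^{-1}I-F_*)v$ lie in the range of $B$. Hence so do $v$ and $F_*v$. The range of $B$ is then an $F_*$-invariant plane, contradicting controllability.

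It follows that $E(\lambda)\xi\wedge G(\lambda)\xi\equiv0$. So $\dot F$ commutes with $F$ for generic gains, and hence for all gains. Lemma 5(b) gives the claim.

*Case $n=2$.* By (10), $(\det V)^2f$ is a polynomial in $\xi$ with coefficients in $\mathbb C(\lambda_1,\lambda_2)$. Multiply it by $(1-\lambda_1^2)^2$ and set $\lambda_1=\pm1$. By (11), the result is

$$\pm2\,(v_2^\top v_2)\,\psi_{11}\,\frac{\det[\dot Fv_1,v_2]}{\det[v_1,v_2]},$$

which must still be a polynomial in $\xi$. For generic real $\lambda_2$, the vector $v_2$ ranges over $\mathbb R^2$. Taking $v_2=v_1\neq0$ real shows that $\det[\dot Fv_1,v_1]=0$. Lemma 5(a) gives $E(\pm1)=(\beta\pm\alpha)G(\pm1)$ for some $\alpha,\beta$.

Write $\dot F-\alpha F-\beta I=F_2+B_2L$. Then $F_2G(\pm1)+B_2=0$. Since $G(1)-G(-1)=2(I-F_*^2)^{-1}B$ has rank two, $F_2=0$ and $B_2=0$.

In both cases, (12) becomes $2\alpha+\beta(\lambda+1/\lambda)\equiv0$. Hence $\dot A=0$ and $\dot B=0$.

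**Step 3: simple poles force $\dot K=0$.** Equating the simple poles of (10) and (11) on $\lambda_1\lambda_2=1$ now gives

$$2(\eta_1^\top\eta_2)\,v_1^\top\dot Wv_2=\psi_{12}\big(\eta_1^\top\Phi_1(\lambda)\eta_2+\eta_2^\top\Phi_2(1/\lambda)\eta_1\big).\tag{13}$$

Fix generic real $(\lambda_j,\xi_j)_{j\ge3}$, and let $\Pi$ be the orthogonal projector onto $\{v_3,\dots,v_n\}^\perp$. Then $(\det V)^2\eta_1^\top\eta_2$ is a nonzero constant multiple of $v_1^\top\Pi v_2$. Define

$$\Omega_1(\lambda)=G(\lambda)^\top\Pi\,G(1/\lambda),\qquad\Omega_2(\lambda)=G(\lambda)^\top\dot K^\top\Psi+\Psi\dot KG(1/\lambda)+\dot\Psi.$$

Multiplying (13) by $(\det V)^2$ shows that, for generic $\lambda$, the polynomial $\xi_1^\top\Psi\xi_2$ divides $(\xi_1^\top\Omega_1\xi_2)(\xi_1^\top\Omega_2\xi_2)$. A bilinear form of rank $m\ge2$ is irreducible. So one of $\Omega_1(\lambda),\Omega_2(\lambda)$ is a scalar multiple of $\Psi$ for infinitely many $\lambda$, and hence identically.

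The eigenvalues $\mu$ of $F_*$ are distinct and lie in the open unit disc. Thus $G(\lambda)=\sum_\mu p_\mu q_\mu^\top/(\lambda-\mu)$, where the $p_\mu$ form an eigenbasis and $q_\mu\ne0$ by controllability. The function $G(1/\lambda)$ is holomorphic in the disc. So all residues of $\Omega_1$ and $\Omega_2$ in the disc have rank at most one. For whichever function is a multiple of $\Psi$, these residues must vanish.

This cannot happen for $\Omega_1$. Choose $\mu\neq0$, which is possible since $n\ge2$. By Lemma 4, $\Pi p_\mu\ne0$ and $\Pi G(1/\mu)$ maps onto the complex range of $\Pi$. So the residue $q_\mu p_\mu^\top\Pi G(1/\mu)$ is nonzero.

Hence the residues $q_\mu p_\mu^\top\dot K^\top\Psi$ of $\Omega_2$ all vanish. This gives $\dot Kp_\mu=0$ for every $\mu$, so $\dot K=0$. Finally, $\dot\Psi=\Omega_2$ is a multiple of $\Psi$. ∎

## Appendix C. Proof of Theorem 2

Constants in this appendix depend only on $a,\gamma,\mathcal D$. We write $\mathrm{TV}$ for total variation distance between laws.

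**Step 1: the observations.** Let $s=a-K$. If $\gamma s^2\ge1$, then $|s|\ge10$ and $|x_t|\ge(1/2-2/9)|s|^{t-1}$ for $t\ge1$. The cost is then always infinite and reveals nothing.

Otherwise, put $\zeta=\gamma s$, so that $|\zeta|<1/10$. By (1), the cost is $2\gamma/(1-\gamma s^2)$ times

$$\sum_{h\ge0}u_h\zeta^h:=\big(1+r(a-\zeta/\gamma)^2\big)\sum_{h\ge0}y_h\zeta^h,\tag{14}$$

where $y_0=\frac12\sum_t\gamma^tz_t^2$ and $y_h=\sum_t\gamma^tz_tz_{t+h}$ for $h\ge1$. We may take (14) to be the observation.

For an integer $\ell\ge1$, let $\mathbf z,\mathbf y,\mathbf u$ denote the first $\ell$ entries of these sequences. Then $\mathbf u=(I+r\mathsf T)\mathbf y$, where $\mathsf T$ is the lower-triangular matrix of multiplication by $(a-\zeta/\gamma)^2$. We use the maximum norm on $\mathbb R^\ell$ and its induced norms, so that $r\|\mathsf T\|\le1/2$. Derivatives are taken in $\mathbf z$, with $(z_t)_{t\ge\ell}$ fixed. Each $y_h$ and $u_h$, and its first two derivatives, is bounded uniformly in $h$ and $\ell$.

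Let $\mathbf e_0$ be the first coordinate vector. The terms with $t=0$ contribute $z_0I+(0,z_1,\dots,z_{\ell-1})^\top\mathbf e_0^\top$ to $D\mathbf y$. The inverse of this matrix has norm at most $1/|z_0|+2/z_0^2\le10$. The remaining terms have norm at most $4\gamma/(1-\gamma)<1/20$. Hence

$$\|(D\mathbf y)^{-1}\|\le20,\qquad\|(D\mathbf u)^{-1}\|\le40.\tag{15}$$

**Lemma 10 (Small perturbations).** *Let $\mathbf f(Z)\in\mathbb R^\ell$ be a polynomial in $\mathbf z$ whose value and first two derivatives have norm at most $\epsilon$ on the support of the noise. Then the total variation distance between $k$ independent copies of $\mathbf u$ and $k$ independent copies of $\mathbf u+\mathbf f$ is at most $c\epsilon\sqrt{k\ell}$.*

*Proof.* We may assume $\epsilon\le1/80$, and we condition on $(z_t)_{t\ge\ell}$ in every copy. For $\tau\in[0,1]$, put $b=(D\mathbf u+\tau D\mathbf f)^{-1}\mathbf f$. By (15), $b$ is smooth near the support, and $\|b\|,\|Db\|\le c\epsilon$ on it.

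Let $p(\mathbf z)=\prod_h\chi(z_h)^2$ and $\beta=\operatorname{div}(pb)/p$. Then $\mathbb E\beta=0$, and integration by parts gives

$$\mathbb E\beta^2=\mathbb E\operatorname{tr}\big((Db)^2\big)-\sum_{h<\ell}\mathbb E\big[b_h^2\,(\log\chi^2)''(z_h)\big]\le c\ell\epsilon^2.$$

The inequality uses the integrability of $\chi^2(\log\chi^2)''=2\chi\chi''-2(\chi')^2$.

Let $\varphi$ be a smooth function with $|\varphi|\le1$, evaluated at the $k$ copies of $\mathbf u+\tau\mathbf f$. Differentiating in $\tau$ is the same as differentiating along $b$ in each copy. Another integration by parts gives $\frac{d}{d\tau}\mathbb E\varphi=-\mathbb E[\varphi\sum_{j\le k}\beta_j]$. The $\beta_j$ are independent and centered, so this derivative has magnitude at most $c\epsilon\sqrt{k\ell}$. Integrate over $\tau$. ∎

**Step 2: the joint noise law.** Set $w=3^{-\ell}$ and

$$S=\operatorname{cell}(\mathbf u):=(\lfloor u_0/w\rfloor,u_1,\dots,u_{\ell-1}).$$

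Under $\mathbb P_r$, each round independently draws $S$ from its law. Given $S$, the agents draw their noise sequences independently from the conditional law of $Z$ given $S$.

Each agent's noise has law $\mathcal D^{\otimes\mathbb N}$ in every round, so Assumption 1 holds. Moreover, $S$ is an even function of $Z$ and $\mathcal D$ is symmetric. Hence $\mathbb E[Z\mid S]=0$, and different agents' noises are uncorrelated.

**Step 3: simulating the observations.** Let $U$ be an independent uniform variable on $[0,1)$, and put $\bar{\mathbf u}=(w(S_0+U),S_1,\dots,S_{\ell-1})$. By (15), $\mathbf u$ has a density. The density of $\bar{\mathbf u}$ is its average over each cell in the first coordinate. Lemma 10 therefore gives

$$\mathrm{TV}(\mathbf u,\bar{\mathbf u})\le\frac1w\int_{-w}^w\mathrm{TV}(\mathbf u,\mathbf u+t\mathbf e_0)\,dt\le c\sqrt\ell\,w.\tag{16}$$

Fix $|\zeta|<1/10$, and let $\tilde{\mathbf u}=\mathbf u+\mathbf e_0\sum_{h\ge\ell}u_h\zeta^h$. The observation (14) equals $\sum_{h<\ell}\tilde u_h\zeta^h$. The added term and its first two derivatives are at most $c\,10^{-\ell}$. By Lemma 10, $\mathrm{TV}(\mathbf u,\tilde{\mathbf u})\le c\sqrt\ell\,10^{-\ell}$.

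The event $\operatorname{cell}(\tilde{\mathbf u})\ne S$ requires $u_0$ to lie within $c\,10^{-\ell}$ of $w\mathbb Z$. By (16), its probability is at most $c\,10^{-\ell}/w+c\sqrt\ell\,w$. Since $\operatorname{cell}(\bar{\mathbf u})=S$,

$$\mathrm{TV}\big((S,\tilde{\mathbf u}),(S,\bar{\mathbf u})\big)\le\mathbb P\big(\operatorname{cell}(\tilde{\mathbf u})\ne S\big)+\mathrm{TV}(\tilde{\mathbf u},\bar{\mathbf u})\le c\sqrt\ell\,3^{-\ell}.\tag{17}$$

Define a simulator that answers each finite-cost query with $\sum_{h<\ell}\bar u_h\zeta^h$, using that round's $S$ and a fresh $U$ for each agent. Given $S$, the simulator does not use $r$.

The gains in a round are independent of that round's $S$. Given the gains and $S$, the responses are independent in both the true and the simulated experiment. The left side of (17) is the average over $S$ of the conditional total variation distance. Summing over agents and rounds, the two transcripts differ in total variation by at most $cMT\sqrt\ell\,3^{-\ell}$. For a large enough constant $c'$, the choice $\ell=\lceil c'\log(2MT)\rceil$ makes this at most $1/10$, uniformly in $r$.

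**Step 4: two nearby systems.** Apply Lemma 10 with $\mathbf f=(r'-r)\mathsf T\mathbf y$ and $k=T$. The $T$ shared variables under $r$ and $r'$ differ in total variation by at most $c|r-r'|\sqrt{T\ell}$. This is at most $1/10$ if $c_0$ is small, and the simulated transcripts inherit the bound. The true transcripts therefore differ by at most $3/10$.

It remains to separate the optimal gains. The scalar Riccati equation gives $s_r:=a-K^*_{\theta_r}=ar/(r+\gamma P^*)$ and $P^*=1+\gamma aP^*s_r$. Eliminating $P^*$ yields

$$\gamma/r=(a/s_r-1)(1-\gamma as_r).$$

On the compact interval $\mathcal R$, $s_r$ is continuous and nonzero. So $1/r$ is a Lipschitz function of $s_r$, and $|K^*_{\theta_r}-K^*_{\theta_{r'}}|\ge2c_2|r-r'|$ for some $c_2>0$.

The two events $\{|\hat K-K^*_{\theta_{\tilde r}}|<c_2|r-r'|\}$, for $\tilde r=r$ and $\tilde r=r'$, are disjoint. Their probabilities under the respective instances sum to at most $13/10$. Hence one of them fails with probability at least $0.35$. By (4), the gap is at least $\gamma\tilde r(\hat K-K^*_{\theta_{\tilde r}})^2$. The theorem follows with $c_1=\gamma r_0c_2^2/2$. For the minimax statement, decrease $c_0$ so that $\mathcal R$ contains a pair at the largest allowed distance. ∎

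## Appendix D. Proof of Corollary 3

Suppose such an algorithm exists. For some integer $c$, uncountably many $r\in\mathcal R$ have $c_r\le c$. This set contains distinct pairs $r,r'$ that are arbitrarily close.

For such a pair, take the largest $T$ with $|r-r'|\le c_0/\sqrt{T\log(2T^3)}$. Then $T\to\infty$ as $|r-r'|\to0$, and $(r-r')^2=\Omega(1/(T\log T))$. By Theorem 2, one of the two instances has a gap of $\Omega(1/(T\log T))$ with probability greater than $1/3$. For large $T$, this contradicts the assumed bound $c\log^c(2T^3)/T^{3/2}$. ∎
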